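# Optimal persistent regret with two or more experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with expert advice, the classical lower bounds make the regret of order $\sqrt t$ at moments selected by the adversary. We ask how much regret the adversary can *sustain* at all times along a single cost sequence.

With two experts, regret of order $\sqrt t$ cannot be sustained. A non-decreasing rate $f$ can be sustained against every algorithm if and only if $\sum_t f(t)t^{-3/2}<\infty$. We also determine the exact trade-off between the $\liminf$ and the $\limsup$ of the normalized regret. In particular, an algorithm can keep the optimal anytime regret $\gamma\sqrt t/2\approx0.653\sqrt t$ of Harvey, Liaw, Perkins and Randhawa while returning, on every sequence, infinitely often to regret about $\frac\gamma2e^{-\gamma^2/2}\sqrt t\approx0.278\sqrt t$ or less. This constant is optimal. With three or more experts the minimax order can be sustained. As the number of experts grows, so can the optimal fixed-time constant, including its second-order term.

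## 1 Introduction

Prediction with expert advice is a repeated game between an algorithm and an adversary. In each round the algorithm chooses a distribution over $n$ experts, the adversary gives each expert a cost in $[0,1]$, and the algorithm pays the average cost under its distribution. The *regret* at time $t$ is the algorithm's total cost minus that of the best expert so far.

The worst-case regret is well understood when the time $T$ at which it is measured is known in advance. It is asymptotically $\sqrt{T/2\pi}$ for two experts [14] and $\sqrt{(T/2)\ln n}$ for many experts [12]. In the *anytime* setting, the adversary decides when the regret is measured. Answering a question of Luo and Schapire [20], Harvey, Liaw, Perkins and Randhawa [19] showed that the optimal anytime regret for two experts is $\gamma\sqrt t/2$, where $\gamma\approx1.3069$. They also showed that the adversary can approach this bound infinitely often.

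These lower bounds concern selected moments, and they allow the regret to collapse in between. This suggests a question.

> Can the adversary keep the regret large at *all* times, along a single cost sequence?

We call regret that can be sustained in this way *persistent*. It is the relevant quantity when the algorithm decides when the regret is measured, as a forecaster may decide when to publish its record. The usual random adversary does not settle the question. It makes the expected regret large at each fixed time, but the sequences that witness this change with the time.

**Results and techniques.** For two experts, the rates that can be sustained are given by an integral test. The adversary can sustain $\sqrt t/(\ln t)^{1+\epsilon}$ for every $\epsilon>0$. On the other hand, there is an algorithm whose regret on *every* sequence falls below $\sqrt t/\ln t$ infinitely often.

Small regret at some times must be paid for with larger regret at others, and we find the exact price. The analysis in [19] produces a family of potentials indexed by $\alpha>0$ and keeps only $\alpha=\gamma$. We show that the members with $\alpha\ge\gamma$ describe precisely the Pareto frontier between the $\liminf$ and the $\limsup$ of the normalized regret. The main step is to show that an algorithm can set itself a deadline for reducing its regret, at a cost that vanishes as the deadline recedes.

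Two experts turn out to be exceptional. For every $n\ge3$, one sequence keeps the regret within a constant factor of the minimax regret at all times. For large $n$, it keeps the regret above $(1-o(1))\sqrt{(t/2)\ln n}$ after polylogarithmically many rounds.

**Related work.** Fixed-time constants are also known for three, four and five experts [1, 5, 10]. For many experts, Cai et al. attain the fixed-time leading constant in the anytime setting (see [11, Remark 2.12]). The matching lower bounds [12, 21] treat each time separately, as is pointed out in continuous time in [22, §5.2]. Lower bounds that hold infinitely often for one instance appear in statistical learning [4]. Best-case lower bounds [17, 18] hold on all sequences, but only for particular classes of algorithms. To our knowledge, persistent regret has not been studied for the experts problem.

The closest precedent is the adversary of Abernethy, Bartlett, Rakhlin and Tewari [3] for linear optimization on a Euclidean ball. It moves orthogonally to its accumulated costs and needs no horizon. Our bound for three experts is a short adaptation of it.

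Our integral test is familiar in probability. It governs the lower envelope of the number of zeros of a random walk (Chung and Hunt [13]; see also [7]), and hence the regret of following the leader on *almost every* sequence. That algorithm has linear regret on some sequences, and the difficulty here is to handle all of them. Finally, [19] relates anytime regret to Davis' inequality [15]. Persistent regret corresponds to inequalities in the reverse direction, for which the difference between one and several dimensions goes back to Burkholder [9].

## 2 Discussion of results and techniques

### 2.1 Formal problem statement

An algorithm $\mathcal A$ chooses a distribution $x_t$ on $[n]$ as a function of the earlier cost vectors $\ell_1,\dots,\ell_{t-1}\in[0,1]^n$. Writing $L_t=\sum_{s\le t}\ell_s$, its regret is
$$\operatorname{Regret}(t)=\sum_{s\le t}\langle x_s,\ell_s\rangle-\min_jL_{t,j}.$$
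Algorithms are deterministic, so an adversary that reacts to $\mathcal A$ amounts to a fixed infinite sequence $\ell$. The model also describes the expected regret of a randomized algorithm against an oblivious adversary. Define
$$\operatorname{Pers}(n)=\inf_{\mathcal A}\sup_\ell\liminf_{t\to\infty}\frac{\operatorname{Regret}(t)}{\sqrt t},\qquad \operatorname{Fixed}(n)=\limsup_{T\to\infty}\inf_{\mathcal A}\sup_\ell\frac{\operatorname{Regret}(T)}{\sqrt T}.$$
Regret is subadditive over consecutive blocks of rounds. Running fixed-time algorithms on rapidly growing blocks therefore gives $\operatorname{Pers}(n)\le\operatorname{Fixed}(n)$.

For $n=2$, call a sequence *restricted* if each $\ell_t$ is $(1,0)$ or $(0,1)$. In Theorems 2.1–2.3 the upper bounds hold for all sequences, and the lower bounds use only restricted ones.

### 2.2 Statement of results

**Theorem 2.1 (Integral test).** Let $n=2$, and let $f\colon\mathbb Z_{\ge1}\to(0,\infty)$ be non-decreasing.

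1. If $\sum_tf(t)t^{-3/2}=\infty$, some algorithm has $\liminf_t\operatorname{Regret}(t)/f(t)\le0$ on every sequence.
2. If $\sum_tf(t)t^{-3/2}<\infty$, every algorithm has $\operatorname{Regret}(t)/f(t)\to\infty$ on some sequence.

In particular, $\operatorname{Pers}(2)=0$. Proposition 4.2 gives an exact, non-asymptotic criterion for restricted sequences.

The next result uses the following functions, which come from [19] in slightly different notation:
$$I(z)=\int_0^ze^{u^2/2}\,du,\qquad M(z)=e^{z^2/2}-zI(z),\qquad \kappa_\alpha=\frac1{2I(\alpha)},\qquad h(\alpha)=\kappa_\alpha e^{\alpha^2/2}.$$
The constant $\gamma$ is the unique positive root of $M$. Call a pair $(a,b)\in\mathbb R^2$ *achievable* if some algorithm satisfies, on every sequence,
$$\liminf_{t\to\infty}\frac{\operatorname{Regret}(t)}{\sqrt t}\le a\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\operatorname{Regret}(t)}{\sqrt t}\le b.$$

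**Theorem 2.2 (Main result).** Let $n=2$. The pair $(a,b)$ is achievable if and only if $a\ge\kappa_\alpha$ and $b\ge h(\alpha)$ for some $\alpha\ge\gamma$. Moreover, for each $\alpha\ge\gamma$ there is an algorithm that satisfies, on every sequence,
$$\operatorname{Regret}(t)\le h(\alpha)\sqrt t\ \text{ for all }t,\qquad \operatorname{Regret}(t)\le\kappa_\alpha\sqrt t+\tfrac12\ \text{ for infinitely many }t.\tag{2.1}$$

| $\alpha$ | $\liminf$ constant $\kappa_\alpha$ | $\limsup$ constant $h(\alpha)$ |
|---|---|---|
| $\gamma$ | $\frac\gamma2e^{-\gamma^2/2}\approx0.278$ | $\frac\gamma2\approx0.653$ |
| $2$ | $\approx0.106$ | $\approx0.781$ |
| $3$ | $\approx0.014$ | $\approx1.272$ |

Thus an optimal anytime algorithm can beat Cover's fixed-time constant $1/\sqrt{2\pi}\approx0.399$ infinitely often on every sequence. The algorithm of [19] does not do this, since its normalized regret can be made to converge to $\gamma/2$ (Section 3.3).

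Since $\kappa_\alpha>0$, an algorithm with anytime regret $O(\sqrt t)$ must have persistent regret $\Omega(\sqrt t)$. The next theorem gives the price of going lower. Recall that a function $a$ is *slowly varying* if $a(\lambda t)/a(t)\to1$ for every $\lambda>0$.

**Theorem 2.3.** Let $n=2$. Let $a\colon[1,\infty)\to(0,1)$ be non-increasing and slowly varying, with $a(t)\to0$ and $\sum_ta(t)/t=\infty$. Consider the algorithms that have $\operatorname{Regret}(t)\le a(t)\sqrt t$ infinitely often on every sequence. Over this class,
$$\min_{\mathcal A}\sup_\ell\limsup_{t\to\infty}\frac{\operatorname{Regret}(t)}{\sqrt{(t/2)\ln(1/a(t))}}=1.$$

For example, returning infinitely often to $\sqrt t/\ln t$ costs peaks of height $(1+o(1))\sqrt{(t/2)\ln\ln t}$.

**Theorem 2.4 (Three or more experts).**

1. Let $n\ge3$ and $k=\lfloor\log_3n\rfloor$. For every algorithm there is a sequence with $\operatorname{Regret}(t)\ge t/\sqrt{12\lceil t/k\rceil}$ for all $t\ge1$.
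2. As $n\to\infty$, both $\operatorname{Pers}(n)^2$ and $\operatorname{Fixed}(n)^2$ equal
$$\tfrac12\ln n-\tfrac14\ln\ln n+O(\ln\ln\ln n).$$
The corresponding lower bound on the regret holds at all times $t\ge\lceil\ln n\rceil^4$, on a sequence with costs in $\{0,1\}$.

We do not determine $\operatorname{Pers}(n)$ for any fixed $n\ge3$. For three experts, part 1 and [1] place it between $1/\sqrt{12}$ and $\sqrt{8/9\pi}$.

### 2.3 Techniques

**Upper bounds.** A potential bounds the regret in terms of the time and the gap between the two experts. The bound is smallest at a tie, so the regret is small whenever the lead changes. The problem is an adversary that avoids ties forever.

To handle it, the algorithm commits to reaching the tie value of the potential at the next tie or at a deadline $N$, whichever comes first. Backward induction gives the largest current regret from which this commitment can be met. We show that this threshold converges to the original potential as $N\to\infty$, provided the series in Theorem 2.1 diverges. Any positive slack therefore pays for some finite deadline.

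**Lower bounds.** An algorithm that reaches small regret on every sequence does so by a *bounded* stopping time. Theorem 2.1(2) and Theorem 2.4(2) thus reduce to lower bounds for stopped random walks.

For the trade-off, the adversary uses the potential as a floor under the regret. If the gap stays below $\alpha\sqrt t$, the regret stays above roughly $\kappa_\alpha\sqrt t$. Otherwise it reaches roughly $h(\alpha)\sqrt t$. The regret may begin far below this floor, so the adversary first raises a lower floor slowly into position.

### 2.4 The regret in terms of the gap

For two experts, let $y_t=L_{t,1}-L_{t,2}$, and let $g_t=|y_t|$ be the *gap*. Write $x_{t,1}=\frac12+\sigma_t$, where $|\sigma_t|\le\frac12$. Comparing both the algorithm and the best expert with the average of the two experts gives
$$\operatorname{Regret}(t)=\frac{g_t}2+Z_t,\qquad Z_t=\sum_{s\le t}\sigma_s(y_s-y_{s-1}).\tag{2.2}$$
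The *drift* of a function $W(t,y)$ is
$$\mathcal DW(t,y)=\frac{W(t+1,y+1)+W(t+1,y-1)}2-W(t,y).$$

### 2.5 Basic facts

The first two facts are essentially contained in [19].

**Fact 2.5.** The function $M$ is even and concave, and $M(0)=1$. It is positive on $[0,\gamma)$ and negative on $(\gamma,\infty)$. The maximum of $z/2+\kappa_\alpha M(z)$ is $h(\alpha)$, attained at $z=\alpha$. On $[\gamma,\infty)$, the function $h$ increases strictly from $\gamma/2$ to $\infty$.

*Proof.* Use $M'=-I$, $M''(z)=-e^{z^2/2}$, $h'(\alpha)=-e^{\alpha^2/2}M(\alpha)/(2I(\alpha)^2)$ and $I(\alpha)\sim e^{\alpha^2/2}/\alpha$. ∎

**Fact 2.6.** Let $m(t,y)=\sqrt t\,M(y/\sqrt t)$, and let $t\ge1$.

1. $\mathcal Dm(t,y)\ge0$ for all $y$.
2. For each $\alpha>0$ there is $C_\alpha$ such that $\mathcal Dm(t,y)\le C_\alpha t^{-3/2}$ whenever $|y|\le\alpha\sqrt t$.

*Proof.* It is proved in [19, §3.2] that, for all $x\in\mathbb R$ and $z\in[0,1)$,
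$$M(x+z)+M(x-z)\ge2\sqrt{1-z^2}\,M\big(x/\sqrt{1-z^2}\big).$$
Taking $z=1/\sqrt{t+1}$ and $x=yz$ gives (1).

For (2), the identity $M-zM'+M''=0$ gives $\partial_tm+\frac12\partial_y^2m=0$. After a Taylor expansion at $(t+1,y)$, only remainders involving $\partial_t^2m$ and $\partial_y^4m$ are left. Each of these derivatives is $t^{-3/2}$ times a continuous function of $y/\sqrt t$. ∎

Let $\zeta$ be the first return time to $0$ of a simple random walk started at $0$. Let $\xi_g$ be the hitting time of $0$ from $g$. We use the standard estimates [16, Ch. III]
$$\Pr[\zeta>t]\sim\sqrt{2/\pi t},\qquad\Pr[\xi_g>t]=O_g(t^{-1/2}).\tag{2.3}$$
Finally, let $f\ge0$ be non-decreasing, with increments $\Delta_1=f(1)$ and $\Delta_j=f(j)-f(j-1)$. Exchanging the order of summation shows that
$$\sum_tf(t)t^{-3/2}<\infty\iff\sum_j\Delta_jj^{-1/2}<\infty.\tag{2.4}$$

## 3 Upper bounds for two experts

The upper bounds in Theorems 2.1–2.3 all follow from one statement.

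**Theorem 3.1.** Let $U\colon\mathbb Z_{\ge1}\times\mathbb R\to\mathbb R$ be even and concave in its second argument. Suppose that
$$\mathcal DU\ge0,\qquad U(1,1)>0,\qquad\sum_tU(t,0)\,t^{-3/2}=\infty.$$
Then there is an algorithm that satisfies, on every sequence,
$$\operatorname{Regret}(t)\le\sup_y\Big(\frac y2+U(t,y)\Big)\ \text{ for all }t,\qquad\operatorname{Regret}(t)\le U(t,0)+\frac12\ \text{ for infinitely many }t.$$

### 3.1 Analysis of one round

A *profile* is a function $\phi\colon\mathbb Z_{\ge0}\to\mathbb R$ whose increments are non-increasing and lie in $[0,\frac12]$. The minimum of two profiles is a profile. Functions on $\mathbb Z_{\ge0}$ are evaluated at real arguments by linear interpolation.

Define two operators, which differ only at $0$:
$$P\phi(g)=Q\phi(g)=\frac{\phi(g+1)+\phi(g-1)}2\quad(g\ge1),\qquad P\phi(0)=\phi(1)-\frac12,\qquad Q\phi(0)=\phi(0).$$
If $\phi$ has increments $d_0,d_1,\dots$, then $Q\phi$ has increments
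$$\tfrac12(d_0+d_1),\quad\tfrac12(d_0+d_2),\quad\tfrac12(d_1+d_3),\quad\tfrac12(d_2+d_4),\quad\dots$$
So $Q$ maps profiles to profiles.

For a profile $\phi$, the function $\psi(y)=\phi(|y|)-|y|/2$ is concave and $\frac12$-Lipschitz on $\mathbb R$. To *play round $t$ according to $\phi$* is to choose
$$\sigma_t=\frac{\psi(y_{t-1}+1)-\psi(y_{t-1}-1)}2\in\Big[-\frac12,\frac12\Big].$$
The following lemma is a version of the concavity argument in [19, §3.3].

**Lemma 3.2.** If round $t$ is played according to $\phi$, then for every cost vector,
$$\operatorname{Regret}(t)-\phi(g_t)\le\operatorname{Regret}(t-1)-P\phi(g_{t-1}).$$

*Proof.* Let $\bar\psi(y)=\frac12(\psi(y+1)+\psi(y-1))$. The identity $\bar\psi(y)=P\phi(|y|)-|y|/2$ holds at integers. It holds everywhere because both sides are linear between integers. Since $|y_t-y_{t-1}|\le1$, concavity gives
$$\psi(y_t)\ge\bar\psi(y_{t-1})+\sigma_t(y_t-y_{t-1}).$$
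Hence $Z_t-\psi(y_t)\le Z_{t-1}-\bar\psi(y_{t-1})$. By (2.2), this is the claim. ∎

Fix $U$ as in Theorem 3.1. For $t\ge1$ and $g\in\mathbb Z_{\ge0}$, set
$$f(t)=U(t,0),\qquad\Phi_t(g)=\max_{y\in\mathbb Z,\ y\le g}\Big(\frac y2+U(t,y)\Big).$$

**Lemma 3.3.** Each $\Phi_t$ is a profile, with $\Phi_t(0)=f(t)$ and $\Phi_t\le P\Phi_{t+1}$. The function $f$ is positive and non-decreasing.

*Proof.* The function $F_t(y)=y/2+U(t,y)$ is concave. It is increasing for $y\le0$, and its increments are at most $\frac12$ for $y\ge0$. So its running maximum is a profile with value $f(t)$ at $0$.

Let $g\ge1$, and choose $y\le g$ with $\Phi_t(g)=F_t(y)$. Since $\mathcal DU\ge0$,
$$\Phi_t(g)\le\tfrac12\big(F_{t+1}(y+1)+F_{t+1}(y-1)\big)\le P\Phi_{t+1}(g).$$
At $g=0$ we have $f(t)\le U(t+1,1)\le\Phi_{t+1}(1)-\frac12$. Finally, $U(t+1,1)\le f(t+1)$ and $f(1)\ge U(1,1)>0$. ∎

### 3.2 The cost of a deadline

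For a deadline $N$, define by backward induction
$$V^N_N\equiv f(N),\qquad V^N_t=\min\{\Phi_t,\ QV^N_{t+1}\}\quad(1\le t<N).$$
By induction, each $V_t^N$ is a profile with $V^N_t(0)=f(t)$. Therefore
$$f(t)\le V^N_t(g)\le\Phi_t(g)\le f(t)+g/2.\tag{3.1}$$
The next lemma is the key step, and the only place where the divergence of the series is used.

**Lemma 3.4.** For all $s\ge1$ and $g\ge0$, we have $\lim_{N\to\infty}V^N_s(g)=\Phi_s(g)$.

*Proof.* It suffices to treat integers $g\ge1$. Since $V^{N+1}_N\ge f(N)=V_N^N$, induction shows that $V^N_t$ is non-decreasing in $N$. Its limit $V_t$ satisfies (3.1) and $V_t=\min\{\Phi_t,QV_{t+1}\}$. Suppose that $\delta=\Phi_s(g)-V_s(g)$ is positive.

Let $(X_t)_{t\ge s}$ be a simple random walk with $X_s=g$, absorbed at $0$. Let
$$\tau=\inf\{t\ge s:V_t(X_t)=\Phi_t(X_t)\}.$$
For $t<\tau$ we have $X_t\ge1$ and $V_t(X_t)=QV_{t+1}(X_t)$. When stopped at $\tau$, the process $V_t(X_t)$ is therefore a martingale. By Lemma 3.3, the stopped process $\Phi_t(X_t)$ is a submartingale. Together with (3.1), this gives, for every $T\ge s$,
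$$\mathrm E\,f(\tau\wedge T)\le V_s(g)\tag{3.2}$$
and
$$\delta\le\mathrm E\big[(\Phi_T-V_T)(X_T)\,\mathbf 1_{\tau>T}\big]\le\tfrac12\mathrm E[X_T\mathbf 1_{\tau>T}]\le\tfrac12\sqrt{\mathrm E[X_T^2]\,\Pr[\tau>T]}.$$
By (2.3), $\mathrm E[X_T^2]=g^2+\mathrm E[\xi_g\wedge(T-s)]=O(\sqrt T)$. Hence there is $c>0$ with $\Pr[\tau>T]\ge c/\sqrt T$ for all $T\ge s$. It follows that
$$\mathrm E\,f(\tau\wedge T)=f(s)+\sum_{t=s}^{T-1}\big(f(t+1)-f(t)\big)\Pr[\tau>t]\ge c\sum_{t=s}^{T-1}\frac{f(t+1)-f(t)}{\sqrt t}.$$
By (2.4), the right side tends to infinity with $T$. This contradicts (3.2). ∎

### 3.3 The algorithm

> **Algorithm 1.** Play the uniform distribution in round 1. Then repeat the following *phase* forever, where $s$ is the number of rounds played so far.
>
> - If $g_s<1$, play round $s+1$ according to $\Phi_{s+1}$.
> - If $g_s\ge1$, choose the least $N>s$ with $\operatorname{Regret}(s)<V^N_s(g_s)$. Play each round $t=s+1,s+2,\dots$ according to $V^N_t$, until $g_t<1$ or $t=N$.

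*Proof (of Theorem 3.1).* Call a time $t$ *safe* if $\operatorname{Regret}(t)<\Phi_t(g_t)$. We show that every time is safe, which gives the first bound.

We have $\operatorname{Regret}(1)=g_1/2$. On $[0,1]$, the function $\Phi_1(g)-g/2$ is linear and at least $U(1,1)>0$ at both ends. So time $1$ is safe. Now consider a phase that starts at a safe time $s$.

**Case 1: $g_s<1$.** Time $s+1$ is safe by Lemmas 3.2 and 3.3. Also, $\operatorname{Regret}(s)\le f(s)+\frac12$ by (3.1).

**Case 2: $g_s\ge1$.** The deadline $N$ exists by Lemma 3.4. As long as $t<N$ and $g_t\ge1$,
$$V^N_t(g_t)\le QV^N_{t+1}(g_t)=PV^N_{t+1}(g_t).$$
By Lemma 3.2, the strict inequality $\operatorname{Regret}(t)<V^N_t(g_t)$ persists through the last time of the phase. All these times are safe by (3.1). At the last time, either $g_t<1$ or $t=N$. In both cases $\operatorname{Regret}(t)\le f(t)+\frac12$.

Every phase is finite, and it begins or ends at a time with $\operatorname{Regret}(t)\le f(t)+\frac12$. This gives the second bound. ∎

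*Proof (of Theorem 2.1(1)).* Let $\Delta_j$ be the increments of $f$, and let $s_j=\sum_{i\le j}\Delta_ii^{-1/2}$. By (2.4), $s_j\to\infty$. Set $\tilde f(t)=\sum_{j\le t}\Delta_j/s_j$. Since $f$ is unbounded, $\tilde f=o(f)$. By the Abel–Dini theorem, $\sum_j\Delta_jj^{-1/2}/s_j$ still diverges. Apply Theorem 3.1 with $U(t,y)=\tilde f(t)$. ∎

*Proof (of the upper bound in Theorem 2.2).* Apply Theorem 3.1 with $U=\kappa_\alpha m$. The drift is non-negative by Fact 2.6. We have $U(1,1)>0$ because $1<\gamma$, and $U(t,0)=\kappa_\alpha\sqrt t$. By Fact 2.5, $\sup_y(y/2+U(t,y))=h(\alpha)\sqrt t$. This proves (2.1). ∎

**Remark.** The potential alone does not give (2.1). While $g_{t-1}+1\le\gamma\sqrt t$, the algorithm of [19] uses
$$\sigma_t=\tfrac{\kappa_\gamma}2\big(m(t,y_{t-1}+1)-m(t,y_{t-1}-1)\big).$$
On a restricted sequence, $Z_t-\kappa_\gamma m(t,y_t)$ then changes by only $O(t^{-3/2})$ per round, by Fact 2.6. An adversary that keeps the gap just below this threshold obtains regret $\gamma\sqrt t/2-O(1)$ at all times.

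## 4 Lower bounds for two experts

### 4.1 From stopping times to a single sequence

The following lemma holds for any number of experts, and we use it again in Section 5.

**Lemma 4.1.** Let $\ell_1,\ell_2,\dots$ be independent and uniform on a finite set $\mathcal C\subset[0,1]^n$, with every coordinate having mean $\frac12$. Suppose that every bounded stopping time $\tau\ge t_0$ satisfies
$$\mathrm E\big[\tau/2-\min\nolimits_jL_{\tau,j}\big]\ge\mathrm E\,f(\tau).$$
Then for every algorithm there is a sequence in $\mathcal C$ with $\operatorname{Regret}(t)\ge f(t)$ for all $t\ge t_0$.

*Proof.* Otherwise $\tau=\min\{t\ge t_0:\operatorname{Regret}(t)<f(t)\}$ is finite on every sequence in $\mathcal C$. By König's lemma, it is bounded. The algorithm's total cost minus $t/2$ is a martingale. Hence $\mathrm E[\tau/2-\min_jL_{\tau,j}]=\mathrm E\operatorname{Regret}(\tau)<\mathrm E\,f(\tau)$, a contradiction. ∎

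### 4.2 An exact criterion

**Proposition 4.2.** Let $f\colon\mathbb Z_{\ge0}\to\mathbb R$ be non-decreasing and concave, with $f(0)=0$. The following are equivalent.

1. For every algorithm, some restricted sequence has $\operatorname{Regret}(t)\ge f(t)$ for all $t$.
2. $\mathrm E\,f(\zeta)\le\frac12$.

*Proof.* Assume (2). Take a uniformly random restricted sequence, so that $y_t$ is a simple random walk and $t/2-\min_jL_{t,j}=g_t/2$. Let $\tau$ be a bounded stopping time, and let $\mathcal Z=\{0\le t<\tau:y_t=0\}$. The expected increment of the gap is $1$ at a tie and $0$ elsewhere. Thus $\mathrm E\,g_\tau=\mathrm E|\mathcal Z|$.

Let $\zeta_t$ be the time that the walk takes, from time $t$, to return to $y_t$. Then $\tau\le\sum_{t\in\mathcal Z}\zeta_t$, and $\zeta_t$ is independent of the event $\{t\in\mathcal Z\}$. Since $f$ is non-decreasing and subadditive,
$$\mathrm E\,f(\tau)\le\mathrm E\sum_{t\in\mathcal Z}f(\zeta_t)=\mathrm E\,f(\zeta)\cdot\mathrm E|\mathcal Z|\le\tfrac12\mathrm E\,g_\tau.$$
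Lemma 4.1 gives (1).

Now suppose that (2) fails. Choose $N$ such that $f_N(t)=f(t\wedge N)$ satisfies $\mathrm E\,f_N(\zeta)>\frac12$. Set
$$\theta=\frac1{2\,\mathrm E\,f_N(\zeta)}<1,\qquad H(t,g)=\theta\,\mathrm E\,f_N(t+\xi_g).$$
Then $H(1,1)=\frac12$, and $\mathcal DH(t,g)=0$ for $g\ge1$. Since $\xi_{g+1}$ is distributed as the sum of $\xi_g$ and an independent copy of $\xi_1$, subadditivity gives $0\le H(t,g+1)-H(t,g)\le\frac12$.

Let the algorithm play uniformly in round 1. Afterwards it puts mass $\frac12(H(t,g_{t-1}+1)-H(t,g_{t-1}-1))$ on the worse expert. By (2.2), $\operatorname{Regret}(t)=H(t,g_t)$ up to and including the first tie. At that tie or at time $N$, whichever comes first, the regret is $\theta f(t)<f(t)$. So (1) fails. ∎

**Remark.** Take $f(t)=\epsilon\sqrt{t\wedge T}$ and $N=T$. On restricted sequences, regret $\epsilon\sqrt t$ can be sustained up to time $T$ exactly when
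$$\epsilon\le\frac1{2\,\mathrm E\sqrt{\zeta\wedge T}}\sim\frac{\sqrt{\pi/2}}{\ln T}.$$
So any algorithm may have to wait a time exponential in $1/\epsilon$ to get below $\epsilon\sqrt t$.

*Proof (of Theorem 2.1(2)).* By adding $t^{1/4}$, we may assume that $f$ is unbounded. By (2.4), there are positive weights $w_j\to\infty$ with $\sum_jw_j\Delta_jj^{-1/2}<\infty$. The function
$$F(t)=\delta\sum_jw_j\Delta_j\min\{t/j,1\}$$
is concave and non-decreasing, and $F(t)/f(t)\to\infty$. By (2.3), $\mathrm E\min\{\zeta/j,1\}=O(j^{-1/2})$. Hence $\mathrm E\,F(\zeta)\le\frac12$ for small $\delta>0$. Apply Proposition 4.2 to $F$. ∎

### 4.3 The trade-off

Say that the adversary *follows* $W$ in round $t+1$ if it chooses whichever of $(1,0)$ and $(0,1)$ makes $Z_{t+1}-W(t+1,y_{t+1})$ larger. Averaging over the two choices shows that
$$Z_{t+1}-W(t+1,y_{t+1})\ge Z_t-W(t,y_t)-\mathcal DW(t,y_t).\tag{4.1}$$

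**Theorem 4.3.** Let $\alpha\ge\gamma$ and $\kappa>0$. Put $w(z)=z/2+\kappa M(z)$, and suppose that $w(\alpha)\ge\kappa$. For every algorithm there is a restricted sequence on which
$$\inf_t\big(\operatorname{Regret}(t)-\kappa\sqrt t\big)>-\infty\qquad\text{or}\qquad\limsup_{t\to\infty}\frac{\operatorname{Regret}(t)}{\sqrt t}\ge w(\alpha).$$

*Proof.* We describe an *attempt* with parameter $\mu\in(0,1]$, which can begin after any finite restricted history. If the attempt lasts forever, the first alternative will hold. Otherwise it will end at a time $t$ with $\operatorname{Regret}(t)\ge(w(\alpha)-5\mu)\sqrt t$. Successive attempts with $\mu=1,\frac12,\frac13,\dots$ then prove the theorem.

**Step 1: reaching a late tie.** Bring the gap to $0$, and alternate costs until a tie at a time $t_0$ that is sufficiently large in terms of $\alpha,\kappa,\mu$. Whatever the algorithm has done, $Z_{t_0}\ge-t_0/2$.

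**Step 2: raising the floor.** Define
$$\lambda_t=\min\big\{\kappa,\ -\sqrt{t_0}+\mu\ln(t/t_0)\big\},\qquad W(t,y)=\lambda_t\,m(t,y)-3\mu\sqrt t.$$
Then $W(t_0,0)\le-t_0\le Z_{t_0}$. Follow $W$ until the first time $t_1>t_0$ at which $\lambda_t=\kappa$ or $g_t\ge\gamma\sqrt t$. This time is finite.

For $t_0\le t<t_1$ we have
$$|\lambda_{t+1}|\le\sqrt{t_0},\qquad0\le\lambda_{t+1}-\lambda_t\le\mu/t,\qquad m(t,y_t)\le\sqrt t.$$
So Fact 2.6 gives
$$\begin{aligned}\mathcal DW(t,y_t)&=\lambda_{t+1}\mathcal Dm(t,y_t)+(\lambda_{t+1}-\lambda_t)\,m(t,y_t)-3\mu\big(\sqrt{t+1}-\sqrt t\big)\\&\le\frac{C_\alpha}t+\frac\mu{\sqrt t}-\frac{3\mu}{2\sqrt{t+1}},\end{aligned}$$
which is negative because $t_0$ is large. By (4.1), $Z_{t_1}\ge W(t_1,y_{t_1})$.

At time $t_1$, either $\lambda_{t_1}=\kappa$ or $m(t_1,y_{t_1})\le0$. In both cases, replacing $\lambda_{t_1}$ by $\kappa$ does not increase $W(t_1,y_{t_1})$. Therefore
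$$Z_{t_1}\ge\kappa\,m(t_1,y_{t_1})-3\mu\sqrt{t_1}.$$

**Step 3: holding the floor.** Follow $\kappa m$ until the first time $t_2\ge t_1$ at which $g_t\ge\alpha\sqrt t$. By Fact 2.6, the total drift in this step is at most $\kappa C_\alpha\sum_{t\ge t_0}t^{-3/2}\le1$. By (4.1) and (2.2),
$$\operatorname{Regret}(t)\ge\sqrt t\;w\big(g_t/\sqrt t\big)-3\mu\sqrt{t_1}-1\qquad(t_1\le t\le t_2).\tag{4.2}$$

Since $w$ is concave and $w(\alpha)\ge w(0)=\kappa$, we have $w\ge\kappa$ on $[0,\alpha]$. If $t_2=\infty$, then (4.2) gives the first alternative.

Suppose that $t_2<\infty$. Since $\alpha\ge\gamma$, we have $g_{t_2-1}<\alpha\sqrt{t_2-1}$, even if $t_2=t_1$. Hence $g_{t_2}/\sqrt{t_2}$ lies in $[\alpha,\alpha+t_0^{-1/2}]$. For large $t_0$, we have $w\ge w(\alpha)-\mu$ on this interval and $1\le\mu\sqrt{t_0}$. Then (4.2) gives $\operatorname{Regret}(t_2)\ge(w(\alpha)-5\mu)\sqrt{t_2}$, as required. ∎

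*Proof (of the lower bound in Theorem 2.2).* Let $(a,b)$ be achievable. First apply Theorem 4.3 with $\alpha=\gamma$ and $\kappa=\gamma/2$. Either alternative gives $b\ge\gamma/2$, which recovers the lower bound of [19].

By Fact 2.5, $b=h(\alpha)$ for some $\alpha\ge\gamma$. For $\beta>\alpha$, apply Theorem 4.3 with parameters $\beta$ and $\kappa_\beta$. Here $w(\beta)=h(\beta)$, which exceeds both $\kappa_\beta$ and $b$. The second alternative is thus impossible, so $a\ge\kappa_\beta$. Letting $\beta\downarrow\alpha$ gives $a\ge\kappa_\alpha$. ∎

## 5 Three or more experts

### 5.1 Sustaining the minimax order

With three experts, the cost differences lie in a plane. The adversary can therefore move orthogonally to their sum, as in [3].

*Proof (of Theorem 2.4(1)).* First let $n=3$, and write $Y_t=v_1+\dots+v_t$. In round $t$, choose $v_t\in\mathbb R^3$ of Euclidean norm $1/\sqrt2$, orthogonal to both $(1,1,1)$ and $Y_{t-1}$. Choose its sign so that $\langle x_t,v_t\rangle\ge0$. Any two coordinates of $v_t$ differ by at most $1$, so $\ell_{t,i}=v_{t,i}-\min_jv_{t,j}$ is a valid cost vector.

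We have $\|Y_t\|^2=t/2$ and $\operatorname{Regret}(t)\ge r:=-\min_iY_{t,i}$. The vector $Y_t$ lies in the convex hull of the permutations of $(2r,-r,-r)$. Hence $\|Y_t\|\le\sqrt6\,r$, and $\operatorname{Regret}(t)\ge\sqrt{t/12}$.

For general $n$ we interleave $k$ copies of this game, in a variant of a standard product construction (cf. [6]). Label the experts by elements of $\{1,2,3\}^k$, using every label. In rounds $t\equiv j\pmod k$, play the three-expert adversary on the $j$th coordinate of the labels, against the corresponding marginal of $x_t$. The regret is the sum of the $k$ regrets. If copy $j$ has had $t_j\le\lceil t/k\rceil$ rounds, this sum is at least
$$\sum_j\sqrt{t_j/12}\ge\frac t{\sqrt{12\lceil t/k\rceil}}.\qquad∎$$

### 5.2 Sustaining the optimal constant

Let $S_{t,1},\dots,S_{t,n}$ be independent simple random walks, with natural filtration $(\mathcal F_t)$. Let $G$ be a standard normal variable. For large $n$, set
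$$K=\lceil\ln n\rceil,\qquad c=\sqrt{2\ln n-\ln\ln n-4\ln\ln\ln n}.$$
Then $K=\Theta(c^2)$ and $n\Pr[G\ge c]=\Theta((\ln\ln n)^2)$.

**Proposition 5.1.** For large $n$, every bounded stopping time $\tau\ge K^4$ satisfies
$$\mathrm E\max_iS_{\tau,i}\ge\big(c-O(1/c)\big)\,\mathrm E\sqrt\tau,$$
where the implied constant is absolute.

*Proof.* Let $t_k=K^k$ and $c'=c\sqrt{1-2/K}-2/\sqrt K=c-O(1/c)$. For $t\in[t_k,t_{k+1})$, we split each walk into its position at time $t_{k-1}$ and its later increment.

**The later increments.** For $k\ge4$, let $J_k$ consist of the $\lceil n/2\rceil$ walks that are highest at time $t_{k-1}$, with ties broken by index. Define the shortfall
$$D_k=\max_{t_k\le t<t_{k+1}}\Big(c'\sqrt t-\max_{i\in J_k}(S_{t,i}-S_{t_{k-1},i})\Big)_+.$$
Put $D_k=0$ for $k<4$.

Cover $[t_k,t_{k+1})$ by at most $K^2$ intervals $[s,s+t_{k-1}]$ with $s\ge t_k$. Call walk $i$ *good* for such an interval if
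$$S_{s,i}-S_{t_{k-1},i}\ge c\sqrt{s-t_{k-1}}\qquad\text{and}\qquad\min_{s\le t\le s+t_{k-1}}(S_{t,i}-S_{s,i})\ge-2\sqrt{t_{k-1}}.$$
Since $t_{k-1}\le t/K$, a good walk has $S_{t,i}-S_{t_{k-1},i}\ge c'\sqrt t$ throughout the interval.

We use the classical estimate that $\Pr[S_{r,1}\ge x\sqrt r]\sim\Pr[G\ge x]$ when $x\to\infty$ and $x^3/\sqrt r\to0$ [16, §VII.6]. It applies because $s-t_{k-1}\ge K^4/2$. The second condition is independent of the first, and it has probability at least $\frac34$ by Kolmogorov's inequality. So the walks are good independently of each other and of $\mathcal F_{t_{k-1}}$, each with probability at least $\frac12\Pr[G\ge c]$. Consequently,
$$\Pr[D_k>0\mid\mathcal F_{t_{k-1}}]\le K^2\exp\big(-\tfrac n4\Pr[G\ge c]\big)=K^{-\omega(1)},$$
uniformly in $k$.

Doob's inequality, applied to any one walk in $J_k$, gives $\mathrm E[D_k^2\mid\mathcal F_{t_{k-1}}]\le(c+2)^2t_{k+1}$. By Cauchy–Schwarz, for large $n$,
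$$\mathrm E[D_k\mid\mathcal F_{t_{k-1}}]\le\sqrt{t_{k-1}}/K.\tag{5.1}$$

**The earlier positions.** For $j\ge1$, let
$$A_j=\frac1n\sum_i|S_{t_j,i}-S_{t_{j-1},i}|,\qquad B_j=\big(A_j-\sqrt{t_j}\big)_+.$$
The variable $A_j$ is independent of $\mathcal F_{t_{j-1}}$. Its mean is at most $\sqrt{t_j}$, and its variance is at most $t_j/n$. Hence, for large $n$,
$$\mathrm E[B_j\mid\mathcal F_{t_{j-1}}]\le\sqrt{t_j/n}\le\sqrt{t_{j-1}}/K.\tag{5.2}$$
If $i\in J_k$, then at least half of the walks are no higher than walk $i$ at time $t_{k-1}$. Therefore
$$S_{t_{k-1},i}\ge-\frac2n\sum_{i'}|S_{t_{k-1},i'}|\ge-2\Big(1+\sum_{j=1}^{k-1}A_j\Big)\ge-4\sqrt{t_{k-1}}-2\sum_{j=1}^{k-1}B_j.$$

**Combining the estimates.** Apply these bounds with the index $k\ge4$ for which $t_k\le\tau<t_{k+1}$. On every sample path,
$$\max_iS_{\tau,i}\ge\Big(c'-\frac4{\sqrt K}\Big)\sqrt\tau-\sum_{j\ge1}\mathbf 1_{\tau>t_{j-1}}(D_j+2B_j).$$
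The event $\{\tau>t_{j-1}\}$ belongs to $\mathcal F_{t_{j-1}}$. By (5.1) and (5.2), the last sum has expectation at most
$$\frac3K\,\mathrm E\sum_{j\ge1}\mathbf 1_{\tau>t_{j-1}}\sqrt{t_{j-1}}\le\frac6K\,\mathrm E\sqrt\tau.\qquad∎$$

*Proof (of Theorem 2.4(2)).* Apply Lemma 4.1 with $\mathcal C=\{0,1\}^n$ and $S_{t,i}=t-2L_{t,i}$. By Proposition 5.1, every algorithm has a sequence with
$$\operatorname{Regret}(t)\ge\tfrac12\big(c-O(1/c)\big)\sqrt t\qquad\text{for all }t\ge K^4.$$
Thus $4\operatorname{Pers}(n)^2\ge c^2-O(1)$.

It remains to bound $\operatorname{Fixed}(n)$ from above, which is routine. By minimax duality [2, Theorem 1], the minimax regret at time $T$ equals the supremum, over all laws of $(\ell_1,\dots,\ell_T)$, of
$$\mathrm E\Big[\sum_{t\le T}\min_i\mathrm E[\ell_{t,i}\mid\ell_1,\dots,\ell_{t-1}]-\min_iL_{T,i}\Big].$$
This is at most $\frac12\sqrt T\,\mathrm E\max_iX_{T,i}$, where
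$$X_{t,i}=\frac2{\sqrt T}\sum_{s\le t}\big(\mathrm E[\ell_{s,i}\mid\ell_1,\dots,\ell_{s-1}]-\ell_{s,i}\big).$$
Each $X_{\cdot,i}$ is a martingale whose increments are bounded by $2/\sqrt T$ and have conditional variance at most $1/T$.

Fix $\theta,\delta>0$, and let $\varphi(s,x)=\mathrm E(x+\sqrt sG-\theta)_+$. Then $\partial_s\varphi=\frac12\partial_x^2\varphi\ge0$. The derivatives $\partial_x^3\varphi$ and $\partial_s^2\varphi$ are bounded for $s\ge\delta$. By Taylor's theorem, $\mathrm E\,\varphi(1+\delta-t/T,X_{t,i})$ increases by at most $O_\delta(T^{-3/2})$ per round. Since $\varphi(\delta,x)\ge(x-\theta)_+$,
$$\mathrm E\max_iX_{T,i}\le\theta+\sum_i\mathrm E(X_{T,i}-\theta)_+\le\theta+n\,\varphi(1+\delta,0)+O_\delta(n/\sqrt T).$$
Let $T\to\infty$ and then $\delta\to0$. This gives
$$2\operatorname{Fixed}(n)\le\theta+n\,\mathrm E(G-\theta)_+\le\theta+ne^{-\theta^2/2}/\theta^2.$$
For $\theta^2=2\ln n-\ln\ln n$, the right side is $\theta+O(1/\theta)$. Therefore
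$$c^2-O(1)\le4\operatorname{Pers}(n)^2\le4\operatorname{Fixed}(n)^2\le2\ln n-\ln\ln n+O(1).\qquad∎$$

## Appendix A. Proof of Theorem 2.3

Write $b(t)=\sqrt{\frac12\ln(1/a(t))}$, which is non-decreasing and tends to infinity. We replace $m$ by a mixture of exponential martingales:
$$u(t,y)=\int_0^1\Big(1-\frac{\cosh(\eta y)}{(\cosh\eta)^t}\Big)\frac{a(\eta^{-2})}{\eta^2}\,d\eta.$$
This function is even and concave in $y$. It satisfies $\mathcal Du=0$ and $u(1,1)=0$.

**Lemma A.1.** As $t\to\infty$:

1. $u(t,0)=\Theta(a(t)\sqrt t)$, and $a(t)\sqrt t\to\infty$.
2. $-\partial_yu\big(t,2\rho\,b(t)\sqrt t\big)$ tends to $0$ if $0<\rho<1$, and to $\infty$ if $\rho>1$.

*Proof.* Potter's bound [8, Theorem 1.5.6] gives a constant $C$ with $a(s)\le C(t/s)^{1/4}a(t)$ for $1\le s\le t$. In particular, $a(t)=\Omega(t^{-1/4})$ and $b(t)=O(\sqrt{\ln t})$. For $0<v\le\sqrt t$, it also gives $a(t/v^2)\le C\sqrt{1+v}\,a(t)$. By monotonicity, $a(t/v^2)\ge a(t)$ when $v\ge1$.

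Let $q(v)=\cosh(v/\sqrt t)^{-t}$. From $\eta^2/2-\eta^4/12\le\ln\cosh\eta\le\eta^2/2$ we obtain
$$e^{-v^2/2}\le q(v)\le e^{-v^2/3}\quad(v\le\sqrt t),\qquad q(v)\le2e^{-v^2/2}\quad(v\le t^{1/4}).$$
Substituting $\eta=v/\sqrt t$ gives
$$u(t,0)=\sqrt t\int_0^{\sqrt t}\frac{1-q(v)}{v^2}\,a(t/v^2)\,dv,\qquad-\partial_yu(t,z\sqrt t)=\int_0^{\sqrt t}\frac{\sinh(vz)}v\,q(v)\,a(t/v^2)\,dv.$$
The first integrand is at most $Ca(t)\min\{1,v^{-2}\}\sqrt{1+v}$. On $[1,2]$ it is $\Omega(a(t))$. This proves (1).

For (2), let $1\le z\le t^{1/4}/6$. The interval $[z,z+1]$ contributes $\Omega(a(t)e^{z^2/2}/z)$ to the second integral. For an upper bound, use $\sinh(vz)/v\le ze^{vz}$ and split the integral at $v=t^{1/4}$. Beyond that point, $e^{vz}q(v)\le e^{-v^2/6}$. The integral is therefore $O(a(t)z^2e^{z^2/2})$. At $z=2\rho\,b(t)$, both bounds are $a(t)^{1-\rho^2+o(1)}$. ∎

*Proof (of Theorem 2.3).* **Upper bound.** Apply Theorem 3.1 with $U=1+\delta u$. By Lemma A.1(1), its series diverges. If $\delta>0$ is small enough, then $U(t,0)+\frac12\le a(t)\sqrt t$ for all large $t$. So the algorithm belongs to the class.

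Fix $\rho>1$. By Lemma A.1(2), for large $t$ the maximum of $y/2+U(t,y)$ is attained at some $y\le2\rho\,b(t)\sqrt t$. Hence
$$\operatorname{Regret}(t)\le\rho\,b(t)\sqrt t+U(t,0)=(\rho+o(1))\,b(t)\sqrt t.$$

**Lower bound.** Fix an algorithm in the class. Choose $\Lambda$ such that $\Lambda u(t,0)\ge2a(t)\sqrt t$ for large $t$. Fix $\epsilon\in(0,1)$, and let $r(t)=2(1-\epsilon)b(t)\sqrt t$. By Lemma A.1(2) and concavity, for all large $t$,
$$\frac g2+\Lambda u(t,g)\ge(1-\epsilon)\frac g2+2a(t)\sqrt t\qquad(0\le g\le r(t)+1).\tag{A.1}$$
We claim that, after any finite restricted history, the adversary can reach a later time $t$ with
$$\operatorname{Regret}(t)\ge\big((1-\epsilon)^2b(t)-2\big)\sqrt t.\tag{A.2}$$
Repeating this with $\epsilon\to0$ proves the theorem.

First follow the zero function, so that $Z_t$ does not decrease. Continue until a time $t_1$ so large that $Z_{t_1}\ge-\sqrt{t_1}$, that $\Lambda u(t_1,0)\le\sqrt{t_1}$, and that (A.1) holds from then on. If $g_{t_1}\ge r(t_1)$, then (A.2) holds at $t_1$.

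Otherwise, follow $\Lambda u$ until the first time $t_2$ with $g_t\ge r(t)$. Up to that time, $g_t\le r(t)+1$. By (4.1), (2.2) and (A.1),
$$\operatorname{Regret}(t)\ge(1-\epsilon)\frac{g_t}2+2a(t)\sqrt t-2\sqrt{t_1}\qquad(t_1\le t\le t_2).$$
If $t_2$ were infinite, the regret would exceed $a(t)\sqrt t$ at all large times, contrary to the choice of the algorithm. So $t_2$ is finite, and (A.2) holds at $t_2$. ∎
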